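# Proximal DC Algorithms with Nesterov's Extrapolation for DC Programs with Convex Pieces: Convergence of Bounded Iterates at an Asymptotic $O(1/k^2)$ Rate in Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f_s+f_n-\max_i\psi_i$ over $\mathbb R^n$, where all the functions are convex, $f_s$ has a Lipschitz gradient, and the finitely many $\psi_i$ are smooth. The standard analyses of extrapolated proximal difference-of-convex (DC) algorithms keep the extrapolation weights away from one and prove no acceleration. We remove this cap when every $f_s-\psi_i$ is convex, as is the case for a polyhedral second component. With the weights of FISTA and no restart, every bounded run converges to a critical point, and its objective values converge at the rate $O(1/k^2)$, with a constant that depends on the run. No Kurdyka–Łojasiewicz property or nondegeneracy is assumed. Boundedness is automatic if the pieces $f_s+f_n-\psi_i$ are also piecewise linear-quadratic and one active piece is used per iteration. Testing the nearly active pieces infinitely often, however rarely, makes the limit a local minimizer and preserves the rate. Conversely, if the $\psi_i$ are analytic or semialgebraic and their maximum is not polyhedral, the standard extrapolated algorithm is arbitrarily slow for suitable $f_s$ and $f_n$, whatever its weights.

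**Key words.** nonsmooth DC programming, proximal DCA, Nesterov acceleration, convergence of iterates, D-stationary point, power diagram

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

Extrapolation is a common way of speeding up algorithms for difference-of-convex (DC) minimization. We ask when it provably does so for the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)-g(x)\},\tag{1.1}$$

where

$$f=f_s+f_n,\qquad g=\max_{1\le i\le I}\psi_i.\tag{1.2}$$

Our standing hypotheses are those of Lu and Zhou [16].

**Assumption 1.**

(a) $f_n$ is proper, closed, and convex, and has a computable proximal operator.

(b) $f_s$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$, where $L>0$.

(c) Each $\psi_i:\mathbb R^n\to\mathbb R$ is convex and of class $C^1$.

(d) $F^*:=\inf F$ is finite.

The objective is the minimum of the *pieces* $F_i:=f-\psi_i$. Our positive results need one more hypothesis, which makes the pieces convex.

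**Assumption 2.** Each $h_i:=f_s-\psi_i$ is convex.

Assumption 2 holds when the $\psi_i$ are affine, so it covers every polyhedral $g$. Examples are convex losses with a Lipschitz gradient plus the capped-$\ell_1$ penalty or the $K$-sparsity penalty of [9]. In particular, it covers the test problem of [16],

$$\min_{x}\ \frac12\|Ax-b\|^2+\lambda\Big(\|x\|_1-\sum_{j=1}^K|x_{[j]}|\Big),\tag{1.3}$$

where $|x_{[1]}|\ge|x_{[2]}|\ge\cdots$ are the sorted magnitudes of the entries of $x$. It also holds for $k$-means and clusterwise least squares, where the $\psi_i$ are quadratic.

For polyhedral $g$, the classical DC algorithm (DCA) terminates finitely under a fixed rule for choosing subgradients [22], but each of its steps is a full convex program. The proximal DCA [9] takes one proximal gradient step instead. Wen, Chen, and Pong [25] added extrapolation. Their method, PDCA$_e$, picks $v^k\in\partial g(x^k)$ and sets

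$$
\begin{aligned}
z^k&=x^k+\beta_k(x^k-x^{k-1}),\\
x^{k+1}&=\operatorname*{argmin}_x\Big\{f_n(x)+\langle\nabla f_s(z^k)-v^k,x\rangle+\frac L2\|x-z^k\|^2\Big\},
\end{aligned}\tag{1.4}
$$

with $x^{-1}=x^0$. If $\sup_k\beta_k<1$, its accumulation points are critical. Convergence of the whole sequence is known under an additional Kurdyka–Łojasiewicz (KL) hypothesis [15, 25].

Pang, Razaviyayn, and Alvarado [21] obtained the stronger property of D-stationarity by solving a subproblem for each nearly active piece, or for a randomly chosen one. Lu, Zhou, and Sun [17] combined this enhancement with extrapolation and reached $(\alpha,\tilde\eta)$-D-stationary points, which are defined in section 1.1. Lu and Zhou [16] gave variants that are much faster in experiments and have D-stationary accumulation points. Their extrapolated methods again require $\sup_k\beta_k<1$. More recent methods reach D-stationarity through random perturbations [7, 10].

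For convex problems, acceleration comes from weights that tend to one. The weights of Nesterov [19] and of FISTA [3] give the rate $O(1/k^2)$. With slightly smaller weights, the iterates converge [5] and the rate is $o(1/k^2)$ [1]. Convergence of the iterates with the original weights was settled only in 2025, by Jang and Ryu [13] and by Boţ, Fadili, and Nguyen [4]. As section 4 shows, a cap $\sup_k\beta_k<1$ rules out any general rate $O(k^{-1-\delta})$ with $\delta>0$. Thus the cap must go if extrapolation is to improve the exponent.

Less is known without convexity. The safeguarded methods of [8, 14] apply to nonconvex problems, but their $O(1/k^2)$ bounds concern convex ones. The method of [11] needs a convexity-type inequality toward one global minimizer. The accelerated hard thresholding method of [27] relies on identifying a fixed support.

The difficulty in (1.1) is that the convex proofs measure distances to one minimizer, and the pieces need not share one. For example,

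$$\big|\,\|x\|_1-1\,\big|=2\max\{\|x\|_1-1,0\}-(\|x\|_1-1)$$

has $2^n$ pieces with the same optimal value, each minimized on its own facet of the $\ell_1$ ball. One has to exclude that the iterates, under vanishing friction, keep travelling from one such set to another.

We exclude this by gluing the energies that belong to different minimizers along a power diagram. The glued energy is monotone and the gluing loses nothing, so the original FISTA weights are covered. We obtain the following results, the first three under Assumption 2.

1. With Nesterov's weights, every bounded run converges to a critical point $x^\infty$, and for large $k$
$$0\le F(x^k)-F(x^\infty)=O(1/k^2).$$
For polyhedral $g$, this applies to the iteration (1.4) with arbitrary subgradients and no restart or safeguard (Theorem 1).
2. If the pieces are piecewise linear-quadratic and one active piece is used per iteration, every run is bounded. For (1.3), such runs therefore converge for all data and all starting points (Theorem 2).
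3. Arbitrarily rare tests of the nearly active pieces make the limit of a bounded run a local minimizer and a $(1/L,\tilde\eta)$-D-stationary point. Testing one random piece does so almost surely (Theorems 3 and 4).
4. If the $\psi_i$ are analytic or semialgebraic, PDCA$_e$ has a convergence rate valid for all $f$ if and only if $g$ is polyhedral (Corollary 1).

The rates are asymptotic, and their constants depend on the run. They are not worst-case complexity bounds.

Section 2 develops the gluing argument. Section 3 states and analyzes the algorithm, and section 4 gives the lower bounds. Section 5 lists what remains open.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathcal I=\{1,\dots,I\}$. For $\eta\ge0$, let

$$\mathcal A_\eta(x)=\{i\in\mathcal I:\psi_i(x)\ge g(x)-\eta\},\qquad\mathcal A(x)=\mathcal A_0(x).$$

A point $\bar x\in\operatorname{dom}F$ is *critical* if $\partial f(\bar x)\cap\partial g(\bar x)\ne\emptyset$, and *D-stationary* if $\partial g(\bar x)\subseteq\partial f(\bar x)$. Local minimizers are D-stationary. Following [17], $\bar x$ is *$(\alpha,\tilde\eta)$-D-stationary* if

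$$F(\bar x)\le f(x)-\psi_i(\bar x)-\langle\nabla\psi_i(\bar x),x-\bar x\rangle+\frac1{2\alpha}\|x-\bar x\|^2\quad\forall x,\ \forall i\in\mathcal A_{\tilde\eta}(\bar x).$$

For a differentiable function $h$, we write

$$T(h,z)=\operatorname*{argmin}_x\Big\{f_n(x)+\langle\nabla h(z),x\rangle+\frac L2\|x-z\|^2\Big\}.$$

Under Assumptions 1 and 2, both $h_i$ and $\frac L2\|\cdot\|^2-h_i$ are convex, so $\nabla h_i$ is $L$-Lipschitz. A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

## 2. Technical preliminaries

We begin with the usual proximal gradient inequality, keeping a term that is often discarded.

**Proposition 1.** *Let $h$ be convex with an $L$-Lipschitz gradient, and let $M=h+f_n$. Given $z$, put $y=T(h,z)$ and $r=\nabla h(y)-\nabla h(z)+L(z-y)$. Then $r\in\partial M(y)$ and*

$$M(y)+\frac1{2L}\|r\|^2+\frac L2\|u-y\|^2\le M(u)+\frac L2\|u-z\|^2\quad\forall u\in\mathbb R^n.\tag{2.1}$$

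*Proof.* The inclusion is the optimality condition for $y$. The function $\phi=\frac L2\|\cdot\|^2-h$ is convex with an $L$-Lipschitz gradient, and $r=\nabla\phi(z)-\nabla\phi(y)$. Let $D(x)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$. By [20, Theorem 2.1.5],

$$D(y)\ge\frac1{2L}\|r\|^2,\qquad D(u)\le\frac L2\|u-z\|^2.$$

Up to a constant, $M+D$ is the $L$-strongly convex function minimized by $y$. Hence $M(y)+D(y)+\frac L2\|u-y\|^2\le M(u)+D(u)$, and (2.1) follows. ∎

In the rest of this section, $\{x^k\}\subset\mathbb R^n$, $\{a_k\}\subset\mathbb R$, and $\{s_k\}\subset[0,\infty)$ are arbitrary sequences. The energy with *anchor* $u$ is

$$\mathcal E_k(u)=a_k+\|x^k+s_k(x^k-x^{k-1})-u\|^2.\tag{2.2}$$

We call $V$ a *power potential* if

$$V(x)=\min_{(u,\omega)\in\mathcal N}\{\|x-u\|^2-\omega\}\tag{2.3}$$

for some $\mathcal N\subset\mathbb R^n\times\mathbb R$, with the minimum attained at every $x$. For finite $\mathcal N$, the regions on which the pairs attain the minimum form a power diagram [2]. The *glued energy* is

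$$H_k(V)=a_k+s_k(1+s_k)\|x^k-x^{k-1}\|^2+(1+s_k)V(x^k)-s_kV(x^{k-1}).\tag{2.4}$$

**Proposition 2.** *Let $V$ be a power potential, and let $(u,\omega)$ attain the minimum in (2.3) at $x=x^k$. Then*

$$H_{k+1}(V)\le\mathcal E_{k+1}(u)-\omega,\qquad\mathcal E_k(u)-\omega\le H_k(V).\tag{2.5}$$

*In particular, $\mathcal E_{k+1}(u)\le\mathcal E_k(u)$ implies $H_{k+1}(V)\le H_k(V)$.*

*Proof.* Let $q(x)=\|x-u\|^2-\omega$. Expanding the square in (2.2) gives, for every $j$,

$$\mathcal E_j(u)-\omega=a_j+s_j(1+s_j)\|x^j-x^{j-1}\|^2+(1+s_j)q(x^j)-s_jq(x^{j-1}).$$

Since $q\ge V$ and $q(x^k)=V(x^k)$, we get

$$
\begin{aligned}
\mathcal E_{k+1}(u)-\omega-H_{k+1}(V)&=(1+s_{k+1})\,(q-V)(x^{k+1})\ge0,\\
H_k(V)-\mathcal E_k(u)+\omega&=s_k\,(q-V)(x^{k-1})\ge0.\qquad∎
\end{aligned}
$$

The first two terms of (2.4) do not involve $V$. Hence, for two power potentials $V,V'$ and $\delta_k=V'(x^k)-V(x^k)$,

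$$\delta_k=\frac{s_k}{1+s_k}\,\delta_{k-1}+\frac1{1+s_k}\big(H_k(V')-H_k(V)\big).\tag{2.6}$$

For two single anchors, this cancellation is the key step of Jang and Ryu [13].

The next result says that each energy only has to decrease while the iterate is near its anchor. This does not directly trap the sequence near an anchor, because $\mathcal E_k(u)$ need not be small when $x^k$ is close to $u$.

**Proposition 3.** *Let $\{x^k\}$ be bounded, $a_k\ge0$ for large $k$, and $\sum_k(1+s_k)^{-1}=\infty$. Suppose that every accumulation point $u$ of $\{x^k\}$ has a radius $\rho(u)>0$ such that*

$$\mathcal E_{k+1}(u)\le\mathcal E_k(u)\quad\text{for all sufficiently large }k\text{ with }\|x^k-u\|<\rho(u).\tag{2.7}$$

*Then $\{x^k\}$ converges.*

*Proof.* The set $\Omega$ of accumulation points is nonempty and compact. Call a finite family of open balls *admissible* if it covers $\Omega$, its centers $u_j$ lie in $\Omega$, and its radii satisfy $0<\rho_j\le\rho(u_j)$. To such a family attach

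$$V(x)=\min_j\{\|x-u_j\|^2-\rho_j^2\}.$$

For large $k$, the point $x^k$ lies in one of the balls, so $V(x^k)<0$. Any index $j$ attaining $V(x^k)$ then satisfies $\|x^k-u_j\|<\rho(u_j)$. There are finitely many centers, so (2.7) and Proposition 2 show that $H_k(V)$ is eventually nonincreasing. By (2.5), it is eventually at least $-\max_j\rho_j^2$. Thus $H_k(V)$ converges.

Let $V$ and $V'$ come from two admissible families. Put $c_k=H_k(V')-H_k(V)$ and $c=\lim c_k$. By (2.6), for $k>m$,

$$|\delta_k-c|\le|\delta_m-c|\prod_{j=m+1}^k\Big(1-\frac1{1+s_j}\Big)+\sup_{j>m}|c_j-c|.$$

The product tends to zero as $k\to\infty$, so $\delta_k\to c$. Since $V'-V$ is continuous, it is constant on $\Omega$.

Suppose that $\Omega$ contains points $u\ne u'$, and let $\rho=\min\{\rho(u),\|u-u'\|\}$. By compactness, there is an admissible family with all radii at most $\rho/2$. Let $V$ be its potential. Adding the ball with center $u$ and radius $\rho$ gives another admissible family, with potential $V'$. At $u$,

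$$V'(u)\le-\rho^2<-\rho^2/4\le V(u).$$

At $u'$ we have $V'(u')=V(u')$, because $\|u'-u\|^2-\rho^2\ge0>V(u')$. So $V'-V$ is not constant on $\Omega$, a contradiction. ∎

## 3. Enhanced proximal DCA with Nesterov's extrapolation

Assumptions 1 and 2 are in force throughout this section. We fix numbers $t_k$ such that

$$1=t_{-1}=t_0\le t_1\le\cdots,\qquad\gamma_k:=t_{k-1}^2-t_k^2+t_k\ge0,\qquad\liminf_{k\to\infty}\frac{t_k}k>0.\tag{3.1}$$

The FISTA sequence $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$, $k\ge1$, qualifies, and so does $t_k=1+k/a$ with $a\ge2$. Condition (3.1) implies $t_k\le t_{k-1}+1$, and hence $t_k\le k+1$.

### 3.1. The algorithm and its convergence

**Algorithm 1** (an enhanced proximal DCA with Nesterov's extrapolation).

(0) Choose $x^0\in\operatorname{dom}F$ and $\eta>0$. Put $x^{-1}=x^0$, $s_0=0$, and $k=0$.

(1) Put $z^k=x^k+\dfrac{s_k}{t_k}(x^k-x^{k-1})$.

(2) Take any convex combination $\bar h_k$ of $\{h_i:i\in\mathcal A(x^k)\}$, and compute $y^k=T(\bar h_k,z^k)$.

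(3) Take a possibly empty test set $\mathcal J_k\subseteq\mathcal A_\eta(y^k)$, and compute $y^{k,i}=T(h_i,y^k)$ for $i\in\mathcal J_k$.

- (3a) If $F(y^{k,i})\le F(y^k)-1/t_k$ for some $i\in\mathcal J_k$, put $x^{k+1}=y^{k,i}$ for one such $i$, and put $s_{k+1}=0$. We call this a *jump*.
- (3b) Otherwise put $x^{k+1}=y^k$ and $s_{k+1}=t_k-1$.

(4) Increase $k$ by one and return to step (1).

*Remark 1.*

(i) If the $\psi_i$ are affine and all test sets are empty, Algorithm 1 is the iteration (1.4) with $\beta_k=(t_{k-1}-1)/t_k$ and arbitrary $v^k\in\partial g(x^k)$.

(ii) For nonaffine $\psi_i$, step (2) evaluates $\nabla\psi_i$ at $z^k$, whereas [16, 25] evaluate it at $x^k$.

(iii) The use of $\mathcal A_\eta$ comes from [21]. Unlike the randomized extrapolated method of [16], an unsuccessful test leaves the momentum intact.

Let $M_k=\bar h_k+f_n$. This is a convex combination of the pieces active at $x^k$, so

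$$M_k\ge F,\qquad M_k(u)=F(u)\ \text{ whenever }\ \mathcal A(x^k)\subseteq\mathcal A(u).\tag{3.2}$$

Let $r^k\in\partial M_k(y^k)$ be the vector that Proposition 1 associates with $\bar h_k$ and $z^k$. Given a level $\zeta\in\mathbb R$, we use the energy (2.2) with

$$e_k=F(x^k)-\zeta,\qquad a_k=\frac2L\,t_{k-1}^2e_k.$$

Let $\chi_k=1$ if iteration $k$ is a jump, and $\chi_k=0$ otherwise.

**Lemma 1.** *Every run of Algorithm 1 has the following properties.*

(i) *$F(x^{k+1})\le F(y^k)\le M_k(y^k)\le F(x^0)$ for all $k$, and $\sum_k\|r^k\|^2\le2L(F(x^0)-F^*)$.*

(ii) *There is $R>0$ such that $\|y^k-x^k\|\le R$ and $\|x^{k+1}-x^k\|\le R$ for all $k$.*

(iii) *There is $k_0$ such that, whenever $k\ge k_0$, $M_k(u)\le\zeta$, and $\|u-x^k\|\le1$,*

$$\mathcal E_{k+1}(u)+\frac{t_k^2}{L^2}\|r^k\|^2+\frac2L\gamma_ke_k+\chi_k\le\mathcal E_k(u).\tag{3.3}$$

*Proof.* (i) Let $E_k=F(x^k)+\frac L2\|z^k-x^k\|^2$. By (2.1) with $u=x^k$ and by (3.2),

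$$M_k(y^k)+\frac L2\|y^k-x^k\|^2+\frac1{2L}\|r^k\|^2\le E_k.\tag{3.4}$$

In both cases of step (3), we have $F(x^{k+1})\le F(y^k)\le M_k(y^k)$ and $\|z^{k+1}-x^{k+1}\|\le\|y^k-x^k\|$. Hence $E_{k+1}+\|r^k\|^2/(2L)\le E_k$. Since $E_0=F(x^0)$ and $E_k\ge F^*$, statement (i) follows.

(ii) By (3.4), $\frac L2\|y^k-x^k\|^2\le F(x^0)-F^*$. For $i\in\mathcal A_\eta(y^k)$, inequality (2.1) with $u=z=y^k$ gives

$$\frac L2\|y^{k,i}-y^k\|^2\le F_i(y^k)-F_i(y^{k,i})\le F(x^0)+\eta-F^*.$$

These two bounds give (ii).

(iii) Apply (2.1) at the point $(1-1/t_k)x^k+u/t_k$ and multiply by $t_k^2$. Using the convexity of $M_k$, (3.2), and $M_k(u)\le\zeta$, we obtain

$$
\begin{aligned}
&t_k^2\big(F(y^k)-\zeta\big)+\frac{t_k^2}{2L}\|r^k\|^2+\frac L2\|y^k+(t_k-1)(y^k-x^k)-u\|^2\\
&\qquad\le(t_k^2-t_k)e_k+\frac L2\|x^k+s_k(x^k-x^{k-1})-u\|^2.
\end{aligned}\tag{3.5}
$$

If there is no jump, (3.5) multiplied by $2/L$ is (3.3). At a jump, $s_{k+1}=0$ and

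$$\mathcal E_{k+1}(u)\le\frac2Lt_k^2\big(F(y^k)-\zeta\big)-\frac2Lt_k+(R+1)^2.$$

So (3.3) follows from (3.5) once $2t_k/L\ge(R+1)^2+1$. ∎

We can now prove the main result. By Lemma 1(i), its boundedness hypothesis holds if the level set $\{x:F(x)\le F(x^0)\}$ is bounded.

**Theorem 1.** *Under Assumptions 1 and 2, let $\{x^k\}$ be a bounded sequence generated by Algorithm 1, with any choices in steps (2) and (3). Then:*

(i) *$\{x^k\}$ converges to a critical point $x^\infty$ of (1.1), and only finitely many jumps occur.*

(ii) *There is a constant $C$ such that, for all large $k$,*
$$0\le F(x^k)-F(x^\infty)\le\frac C{k^2},\qquad\|x^k-x^{k-1}\|\le\frac Ck.$$

(iii) *$\sum_kk^2\|r^k\|^2<\infty$, and hence $\min_{j\le k}\|r^j\|=o(k^{-3/2})$.*

(iv) *If $t_k=1+k/a$ with $a>2$, then $F(x^k)-F(x^\infty)=o(1/k^2)$ and $\|x^k-x^{k-1}\|=o(1/k)$.*

*Proof.* We first show that the objective values converge to a limit from above. By Lemma 1(ii), some closed ball $B$ contains all the $x^k$ and $y^k$. Let $D$ be its diameter, and define

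$$c_k=\inf_{x\in B}\ \max_{i\in\mathcal A(x^k)}F_i(x).$$

Then $F^*\le c_k\le F(x^k)$. As $c_k$ depends only on the set $\mathcal A(x^k)$, it takes finitely many values. For $x\in B$, the subgradient inequality gives

$$M_k(y^k)\le M_k(x)+D\|r^k\|\le\max_{i\in\mathcal A(x^k)}F_i(x)+D\|r^k\|.\tag{3.6}$$

Together with Lemma 1(i), this yields

$$c_{k+1}\le F(x^{k+1})\le c_k+D\|r^k\|,\qquad r^k\to0.$$

So $\{c_k\}$ is eventually nonincreasing, and hence eventually equal to a constant $\zeta$. With this level,

$$e_k\ge0\ \text{ for large }k,\qquad e_k\to0.\tag{3.7}$$

Next we verify (2.7). Let $u$ be an accumulation point of $\{x^k\}$. Lower semicontinuity gives $F(u)\le\zeta$. By continuity of the $\psi_i$, there is $\rho(u)\in(0,1]$ such that $\mathcal A(x)\subseteq\mathcal A(u)$ whenever $\|x-u\|<\rho(u)$. If $\|x^k-u\|<\rho(u)$, then (3.2) gives $M_k(u)=F(u)\le\zeta$. Hence (2.7) follows from (3.3) and (3.7). Also $1+s_k\le k+1$. By Proposition 3, $\{x^k\}$ converges to a point $x^\infty$.

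For large $k$ we now have $M_k(x^\infty)=F(x^\infty)\le\zeta$. On the other hand, (3.6) gives $F(x^{k+1})\le F(x^\infty)+D\|r^k\|$. Thus $F(x^\infty)=\zeta$. Summing (3.3) with $u=x^\infty$ shows that $\mathcal E_k(x^\infty)$ is bounded and that

$$\sum_kt_k^2\|r^k\|^2<\infty,\qquad\sum_k\gamma_ke_k<\infty,\qquad\sum_k\chi_k<\infty.\tag{3.8}$$

(i) By (3.8), there are finitely many jumps. So $x^{k+1}=y^k$ and $s_k=t_{k-1}-1$ for large $k$. Write $\bar h_k=\sum_i\lambda_i^kh_i$. Then

$$r^k+\sum_i\lambda^k_i\nabla\psi_i(y^k)\in\partial f(y^k),$$

and $\lambda^k$ is eventually supported on $\mathcal A(x^\infty)$. Pass to a subsequence along which $\lambda^k$ converges. The limit of the left side lies in $\partial f(x^\infty)\cap\partial g(x^\infty)$.

(ii) Both terms of $\mathcal E_k(x^\infty)$ are eventually nonnegative, so both are bounded. Thus $t_{k-1}^2e_k$ and $(t_{k-1}-1)\|x^k-x^{k-1}\|$ are bounded. Now use (3.1) and (3.7).

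(iii) The first claim follows from (3.8). The second follows from $\sum_{k/2\le j\le k}j^2\|r^j\|^2\to0$.

(iv) We argue as in the convex case [1, 5]. Here $\gamma_k\ge(1-2/a)t_k$, so $\sum_kke_k<\infty$ by (3.8). Let $d_k=\|x^k-x^{k-1}\|$ and $P_k=e_k+\frac L2d_k^2$. For large $k$, (3.4) gives $P_{k+1}\le P_k$ and

$$t_k^2P_{k+1}\le t_k^2e_k+\frac L2(t_{k-1}-1)^2d_k^2\le t_{k-1}^2P_k+t_ke_k-\frac L2t_{k-1}d_k^2.$$

Summation gives $\sum_kkd_k^2<\infty$, and so $\sum_kkP_k<\infty$. Since $P_k$ is eventually nonnegative and nonincreasing, $P_k=o(1/k^2)$. ∎

*Remark 2.* The onset of the rate cannot be bounded in terms of the data and $x^0$ alone. Take $f_s(x)=x^2/2$, $f_n=0$, $g(x)=\max\{x,0\}$, $L=1$, and $x^0=0$. Iteration (1.4) may select $v^k=0$ for arbitrarily long and then select $v^k=1$, which lowers $F$ by $1/2$. The bound on $\sum_k\|r^k\|^2$ in Lemma 1(i) does hold uniformly.

### 3.2. Boundedness for piecewise linear-quadratic problems

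Level sets in sparse regression are often unbounded. For capped-$\ell_1$ least squares with a nontrivial null space, all sufficiently high level sets are. A power potential with infinitely many anchors shows that the iterates stay bounded anyway.

We use two published facts.

- A convex piecewise linear-quadratic function $G$ that is proper and bounded below has a nonempty polyhedral set $X$ of minimizers, and the graph of $\partial G$ is a finite union of polyhedra [24, Corollary 11.16 and Proposition 12.30]. By Robinson's theorem [23], $\operatorname{dist}(y,X)$ is then at most a constant times $\|r\|$ whenever $r\in\partial G(y)$ and $\|r\|$ is small enough.
- Let $X_1,\dots,X_I$ be nonempty polyhedra, and write $X_S=\bigcap_{i\in S}X_i$. There are $\kappa\ge1$ and $\bar\rho>0$ such that, for $\emptyset\ne S\subseteq\mathcal I$ and $\rho\le\bar\rho$,
$$\max_{i\in S}\operatorname{dist}(x,X_i)\le\rho\quad\Longrightarrow\quad X_S\ne\emptyset\ \text{ and }\ \operatorname{dist}(x,X_S)\le\kappa\rho.\tag{3.9}$$
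This is Hoffman's bound [12], together with the fact that an infeasible system of linear inequalities stays infeasible under a small relaxation.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that every $F_i$ is piecewise linear-quadratic, and that step (2) always takes $\bar h_k=h_{i_k}$ for a single index $i_k\in\mathcal A(x^k)$. Then every run of Algorithm 1 is bounded, and all conclusions of Theorem 1 hold.*

*Proof.* Each $F_i$ is convex and bounded below by $F^*$. Let $m_i$ be its minimum value and $X_i$ its set of minimizers. We have $r^k\in\partial F_{i_k}(y^k)$ and $r^k\to0$. So $\operatorname{dist}(y^k,X_{i_k})\to0$, and

$$m_{i_{k+1}}\le F(x^{k+1})\le F_{i_k}(y^k)\le m_{i_k}+\|r^k\|\operatorname{dist}(y^k,X_{i_k})=m_{i_k}+o(1).$$

As in the proof of Theorem 1, $m_{i_k}$ is eventually a constant $\zeta$, and (3.7) holds.

Let $\hat x^k$ minimize $F_{i_k}+\frac12\|\cdot-x^k\|^2$. Then $x^k-\hat x^k\in\partial F_{i_k}(\hat x^k)$, and $\frac12\|x^k-\hat x^k\|^2\le e_k$ for large $k$. Robinson's theorem therefore gives

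$$\operatorname{dist}(x^k,X_{i_k})\to0.\tag{3.10}$$

Let $\rho_j=(2\kappa)^j\rho_0$, where $\rho_0>0$ is so small that $\rho_I\le\min\{\bar\rho,1/2\}$. Define

$$V(x)=\min\big\{\operatorname{dist}(x,X_S)^2-\rho_{|S|}^2:\ \emptyset\ne S\subseteq\mathcal I,\ X_S\ne\emptyset\big\}.$$

We claim that if $\operatorname{dist}(x,X_i)\le\rho_0$, then $V(x)<0$ and every minimizing set $S$ contains $i$. Indeed, $V(x)\le\rho_0^2-\rho_1^2<0$, so a minimizing $S$ satisfies $\operatorname{dist}(x,X_S)<\rho_{|S|}$. If $i\notin S$, then by (3.9) the set $S\cup\{i\}$ is also a candidate, and its value is at most

$$\kappa^2\rho_{|S|}^2-4\kappa^2\rho_{|S|}^2<-\rho_{|S|}^2\le V(x).$$

This contradiction proves the claim.

For $\|p\|\le\rho_0/2$, consider the power potential

$$
\begin{aligned}
V_p(x)&=\min_{S,\ u\in X_S}\big\{\|x-u\|^2-\rho_{|S|}^2-2\langle p,u\rangle\big\}\\
&=V(x+p)-2\langle p,x\rangle-\|p\|^2.
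\end{aligned}\tag{3.11}
$$

For large $k$, (3.10) lets us apply the claim at $x^k+p$ with $i=i_k$. Hence $V_p(x^k)$ is attained by an anchor $u\in X_{i_k}$ with $\|u-x^k\|\le\rho_I+\|p\|\le1$. For this anchor $M_k(u)=\zeta$. By Lemma 1(iii) and Proposition 2, $H_k(V_p)$ is eventually nonincreasing.

By (2.5), $H_k(V)\ge-\rho_I^2$ for large $k$. So $H_k(V_p)-H_k(V)$ is bounded above, and by (2.6) so is $V_p(x^k)-V(x^k)$. For large $k$, both $V(x^k+p)$ and $V(x^k)$ lie in $[-\rho_I^2,0]$. It follows from (3.11) that $\langle p,x^k\rangle$ is bounded below. Taking for $p$ the coordinate vectors multiplied by $\pm\rho_0/2$ shows that $\{x^k\}$ is bounded. ∎

### 3.3. Deterministic and randomized tests

Because the whole sequence converges, the tests in step (3) can be as rare as we please. Fix any infinite set $\mathcal K$ of iteration indices.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\mathcal J_k=\mathcal A_\eta(y^k)$ for $k\in\mathcal K$ and that $\{x^k\}$ is bounded. Then the limit $x^\infty$ in Theorem 1 is a local minimizer of (1.1). It is also $(1/L,\tilde\eta)$-D-stationary for every $\tilde\eta\in[0,\eta)$.*

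*Proof.* Let $i\in\mathcal A_{\tilde\eta}(x^\infty)$. Since $y^k\to x^\infty$, we have $i\in\mathcal A_\eta(y^k)$ for all large $k$. Hence $i\in\mathcal J_k$ for infinitely many $k$. For all large such $k$ there is no jump, so (2.1) gives

$$F(x^{k+1})-\frac1{t_k}<F(y^{k,i})\le F_i(y^{k,i})\le F_i(x)+\frac L2\|x-y^k\|^2\quad\forall x.$$

In the limit,

$$F(x^\infty)\le F_i(x)+\frac L2\|x-x^\infty\|^2\quad\forall x.\tag{3.12}$$

Bounding $\psi_i$ below by its linearization at $x^\infty$ gives $(1/L,\tilde\eta)$-D-stationarity.

For $i\in\mathcal A(x^\infty)$, (3.12) says that $x^\infty$ minimizes $F_i+\frac L2\|\cdot-x^\infty\|^2$. So $0\in\partial F_i(x^\infty)$, and $x^\infty$ minimizes the convex function $F_i$. Near $x^\infty$ we have $F=\min_{i\in\mathcal A(x^\infty)}F_i\ge F(x^\infty)$. ∎

If tests are made only at powers of two, the first $k$ iterations solve at most $k+I(1+\log_2k)$ subproblems. When $I$ is too large for enumeration, one can sample, as in [16, 21].

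**Theorem 4.** *Under Assumptions 1 and 2, suppose that $\mathcal J_k=\{j_k\}$ for $k\in\mathcal K$, where $j_k$ is uniform on $\mathcal A_\eta(y^k)$ given the past. Then every bounded realization satisfies the conclusions of Theorem 1. The conclusions of Theorem 3 hold almost surely on the event that $\{x^k\}$ is bounded.*

*Proof.* Theorem 1 allows arbitrary test sets, which gives the first statement. Fix $i\in\mathcal I$. Whenever $k\in\mathcal K$ and $i\in\mathcal A_\eta(y^k)$, the conditional probability that $j_k=i$ is at least $1/I$. By Lévy's extension of the Borel–Cantelli lemma [26, Theorem 12.15], the following holds almost surely for all $i$: if $i\in\mathcal A_\eta(y^k)$ for all large $k$, then $i\in\mathcal J_k$ infinitely often. This is the only property of the test sets used in the proof of Theorem 3. ∎

## 4. Limits of acceleration

We now return to PDCA$_e$ as defined in (1.4), and no longer impose Assumption 2. The first result shows that capped weights cannot improve the exponent $1$, even on convex problems. In its example, the extrapolated Algorithms 3 and 4 of [16] coincide with PDCA$_e$.

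**Theorem 5.** *Let $\bar\beta\in[0,1)$ and $q>2$. Take $n=1$, $f_s=g=0$, $L=1$, and $f_n(x)=|x|^q/q$. There are $x^0>0$ and $c>0$ such that PDCA$_e$ with any weights $\beta_k\in[0,\bar\beta]$ satisfies*

$$F(x^k)-F^*\ge c\,k^{-q/(q-2)}\quad\forall k\ge1.$$

*Proof.* Let $A=2/(1-\bar\beta)$. Choose $x^0>0$ so small that $\mu:=1-A(x^0)^{q-2}$ satisfies $\mu>0$ and $\mu^{q-1}\ge1-1/A$. We show by induction that

$$0<x^k\le x^0,\qquad0\le x^{k-1}-x^k\le A(x^k)^{q-1}.$$

This is clear for $k=0$. If it holds for $k$, then $0<z^k\le x^k$. So $0<x^{k+1}<z^k$ and $x^{k+1}+(x^{k+1})^{q-1}=z^k$. Therefore

$$x^k-x^{k+1}\le(\bar\beta A+1)(x^k)^{q-1}=(A-1)(x^k)^{q-1}.$$

It follows that $x^{k+1}\ge\mu x^k$, and then that $x^k-x^{k+1}\le A(x^{k+1})^{q-1}$. This completes the induction.

By the mean value theorem, $(x^{k+1})^{2-q}-(x^k)^{2-q}\le(q-2)A$. Hence $(x^k)^{2-q}=O(k)$, which gives the claim. ∎

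The second result shows that any curvature in $g$ can destroy every rate.

**Theorem 6.** *Suppose that $g$ is $C^2$ near a point $\bar x$ and that $\nabla^2g(\bar x)\ne0$. Let $\epsilon_k>0$ tend to zero. Then there are $f_s$, $f_n$, and $L$ satisfying Assumption 1, with $\operatorname{dom}f_n$ bounded, and a starting point with the following property. For every choice of weights, PDCA$_e$ converges to a global minimizer, and $F(x^k)-F^*\ge\epsilon_k$ for all large $k$.*

*Proof.* Choose a unit vector $w$ and numbers $b,L>0$ such that $g$ is $C^2$ near the segment $\{\bar x+\xi w:0\le\xi\le b\}$, and such that $\phi(\xi)=g(\bar x+\xi w)$ satisfies $\phi''\ge2L$ on $[0,b]$. Put $b_j=2^{-j}b$. Choose integers $k_1<k_2<\cdots$ such that $\epsilon_k\le Lb_{j+1}^2/16$ for all $k\ge k_j$. Define

$$\nu_j=\frac b4\Big(\frac23\Big)^{k_j},\qquad\theta(\xi)=L\inf_{j\ge1}\{|\xi-b_j|+\nu_j\}.$$

The function $\theta$ is $L$-Lipschitz, vanishes at $0$, and is positive on $(0,b]$. Integrating over $[b_{j+1},b_j]$ gives

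$$\int_0^{b_j}\theta\ge\frac{Lb_j^2}{16}.\tag{4.1}$$

Let $f_s=\frac L2\|\cdot\|^2$. Let $f_n=+\infty$ off the segment, and on it put

$$f_n(\bar x+\xi w)=\phi(\xi)+\int_0^\xi\theta-\frac L2\|\bar x+\xi w\|^2.$$

This function is convex, since its derivative in $\xi$ is nondecreasing. We have $F(\bar x+\xi w)=\int_0^\xi\theta$ and $F^*=0$.

For this $f_s$, the point $z^k$ cancels from (1.4), and $x^{k+1}$ minimizes $f-\langle\nabla g(x^k),\cdot\rangle$. Write $x^k=\bar x+\xi_kw$ and start at $\xi_0=b$. If $\xi_k>0$, the strictly increasing function $\phi'+\theta$ is below $\phi'(\xi_k)$ at $0$ and above it at $\xi_k$. Hence

$$\phi'(\xi_{k+1})+\theta(\xi_{k+1})=\phi'(\xi_k),\qquad0<\xi_{k+1}<\xi_k.\tag{4.2}$$

The limit of $\xi_k$ is a zero of $\theta$, so $x^k\to\bar x$.

Fix $j\ge1$ and put $\sigma_k=\xi_k-b_j$. By (4.2) and $\phi''\ge2L$,

$$2(\sigma_k-\sigma_{k+1})\le|\sigma_{k+1}|+\nu_j.$$

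If $\sigma_k\ge\nu_j$, this forces $\sigma_{k+1}>0$ and $\sigma_{k+1}+\nu_j\ge\frac23(\sigma_k+\nu_j)$. Since $\sigma_0\ge b/2$, induction gives

$$\sigma_k+\nu_j\ge\frac b2\Big(\frac23\Big)^k\ge2\nu_j\qquad\text{for }k\le k_j.$$

Thus $\xi_k>b_j$ for $k\le k_j$. For $k_j\le k\le k_{j+1}$, (4.1) now gives $F(x^k)\ge Lb_{j+1}^2/16\ge\epsilon_k$. ∎

Theorems 1 and 6 leave no intermediate case for analytic or semialgebraic second components.

**Corollary 1.** *Let $g=\max_i\psi_i$, where the $\psi_i$ satisfy Assumption 1(c) and are all real analytic or all semialgebraic. The following statements are equivalent.*

(i) *$g$ is polyhedral.*

(ii) *For all $f_s,f_n,L$ satisfying Assumption 1, every bounded run of PDCA$_e$ with the FISTA weights converges, and $F(x^k)-F(x^\infty)=O(1/k^2)$.*

(iii) *There are weights $\beta_k$ and positive numbers $\epsilon_k\to0$ such that, for all $f_s,f_n,L$ satisfying Assumption 1, every convergent run of PDCA$_e$ has $F(x^k)-F(x^\infty)=O(\epsilon_k)$.*

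*Proof.* If (i) holds, represent $g$ by affine functions. Then (ii) follows from Theorem 1 and Remark 1(i). Clearly (ii) implies (iii).

Assume (iii). Theorem 6, applied to the sequence $\sqrt{\epsilon_k}$, shows that $\nabla^2g$ vanishes on every open set where $g$ is $C^2$.

In the semialgebraic case, $g$ is $C^2$ on a dense open set with finitely many connected components [18], and so it is affine on each of them. In the analytic case, the interiors of the closed sets $\{g=\psi_i\}$ have dense union, and $\psi_i$ is affine whenever its interior is nonempty.

In both cases, finitely many affine functions agree with $g$ on open sets whose union is dense. By convexity they minorize $g$, and by continuity $g$ is their maximum. ∎

## 5. Concluding remarks

For DC programs satisfying Assumptions 1 and 2, bounded runs with Nesterov's weights behave asymptotically as they do in convex optimization: the iterates converge, and the objective values converge at the rate $O(1/k^2)$. Rare tests of the nearly active pieces make the limit a local minimizer and interrupt the momentum only finitely often. For problem (1.3), with one active piece per iteration, no boundedness assumption is needed.

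Lu and Zhou [16] asked whether their extrapolated method reaches $(\alpha,\tilde\eta)$-D-stationary points. Theorem 3 shows that this property is compatible with an accelerated rate under Assumption 2. It concerns Algorithm 1 above, and does not decide the question for their method.

Proposition 3 uses compactness, and we do not know whether Theorem 1 holds with weak convergence in Hilbert spaces, as it does for convex problems [4]. We also do not know whether Theorem 2 extends to arbitrary convex pieces that attain their minima. We have not tested the algorithm numerically.
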